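# Fully Symmetric Computation of All Eigenvectors with a Logarithmic Number of Matrix Operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a fully symmetric network for principal component analysis, all units follow the same rule and no unit waits for another. Gradient rules of this type become slow when eigenvalues are nearby. We describe a fully symmetric rule in which units divide and weak units are removed. With high probability it diagonalizes any Hermitian $n\times n$ matrix with error $\varepsilon$, using $O(\log(n/\varepsilon))$ matrix products and numbers of $O(\log(n/\varepsilon))$ bits. This is the order of cost at which repeated squaring yields a single eigenvector. The rule combines parallel time $O(\log^2 n)$ with nearly the work of one matrix product, as conjectured by Ben-Or and Eldar. We also reduce arbitrary complex matrices to the Hermitian case, using an iteration derived from the Weierstrass zeta function. Every matrix can therefore be diagonalized with backward error $\varepsilon$ by $O(\log(n/\varepsilon))$ products and inversions at logarithmic precision, without deflation or spectral bisection.

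## 1 Introduction

Networks for principal component analysis (PCA) usually assign eigenvectors to units by a hierarchy with deflation (Sanger, 1989) or by distinct weight factors (Xu, 1993). Möller (2020a) showed that identical units suffice. His fully symmetric rules are slow for nearby eigenvalues, and the modification in Möller (2020b) reduces this effect without removing it. This raises the question of how many steps identical units really need to find all eigenvectors. A step must have bounded cost for the question to be meaningful, so we count matrix products and limit the precision.

Let $\varepsilon$ be the error, $p$ the failure probability, and $L=\log(n/(\varepsilon p))$. Let one product cost $O(n^\omega)$ operations. We obtain two results, both with numbers of $O(L)$ bits and without assumptions on the eigenvalues:

- A Hermitian matrix can be diagonalized with $O(L)$ products (**Theorem 1**). For polynomially small $\varepsilon$ and $p$, this gives Boolean circuits of depth $O(\log^2n)$ and size $O(n^\omega\log^3n)$.
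- An arbitrary matrix can be diagonalized with $O(L)$ products and inversions, and thus with $O(n^\omega L)$ operations (**Theorem 2**).

The work closest to the first result is that of Ben-Or and Eldar (2018). They simulate quantum phase estimation and reach the same depth, but need separate matrix products for each eigenvector, so their size is about $n^{\omega+1}$. They conjecture that all eigenvectors can be had at roughly the cost of one. Theorem 1 attains this bound. Nearly $n^\omega$ sequential operations are also achieved by recursive spectral bisection (Shah, 2024) and by tridiagonalization (Sobczyk, 2024). These methods do not come with such a depth bound.

For arbitrary matrices, Banks et al. (2023) use $O(n^\omega L^2)$ operations and $O(L^4\log n)$ bits. Whether $O(L)$ bits suffice in nearly cubic time was asked by Amsel et al. (2026, Problem 3.3) and answered by Colbrook (2026). Both algorithms split the spectrum with the matrix sign function. Theorem 2 has logarithmic precision and also lowers the operation count of Banks et al. by a factor $L$.

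Our rule combines bitwise phase estimation (Kitaev, 1995; Griffiths and Niu, 1996) with the pruning principle of Goldreich and Levin (1989) and Kushilevitz and Mansour (1993). To our knowledge, two ingredients are new. The first is an initial vector with equal weight on all eigenvectors, which lets $O(n)$ units find all of them. The second is a fast iteration which conjugates the eigenvalues of a non-normal matrix.

Sections 2 and 3 fix the notation and the computational model. Section 4 explains why the gradient rule is slow. The novel rule is derived and analyzed in section 5 and extended to non-Hermitian matrices in section 6. A discussion (section 7) and conclusions (section 8) follow. The lemmata are collected in appendix A.

## 2 Notation

Table 1 lists the main symbols. We assume $n\ge2$ and $0<\varepsilon,p<1/2$. The letter $i$ is the imaginary unit, a bar denotes complex conjugation, and $X^*$ is the conjugate transpose. Computed quantities carry a tilde where they have to be distinguished from exact ones.

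*Table 1: Notation*

| Symbol | Meaning |
|---|---|
| $C$ | covariance matrix, or any Hermitian matrix |
| $A$, $B$ | arbitrary complex matrices |
| $V$, $v_j$, $\lambda_j$ | eigenvector matrix, its unit columns, eigenvalues |
| $W$, $w$ | weight matrix, weight vector of one unit |
| $\Vert X\Vert$ | spectral norm |
| $\kappa(V)$ | condition number $\Vert V\Vert\,\Vert V^{-1}\Vert$ |
| $\operatorname{dg}\{X\}$ | diagonal part of $X$ |
| $\langle x\rangle$ | distance of a real number $x$ from $2\pi\mathbb Z$ |

## 3 Computational Model

Throughout, $N\ge n$ is an integer which exceeds a sufficiently large constant. We use fixed-point numbers of modulus $N^{O(1)}$ with $b=O(\log N)$ bits after the binary point.

A *scalar operation* is a rounded arithmetic operation, square root, comparison, or uniform random draw. Random draws are analyzed as exact, and their rounding is treated as an input error. Constants which do not depend on the input are precomputed.

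A *product* is a product of two $n\times n$ matrices, computed exactly and then rounded. We fix any recursive bilinear multiplication algorithm with rational coefficients and exponent $\omega>2$. After clearing denominators, it works on integers of $O(\log N)$ bits. With redundant digits, each of its $O(\log n)$ levels of additions has constant depth. For $N=n^{O(1)}$, a product is therefore a Boolean circuit of depth $O(\log n)$ and size $O(n^\omega\log^2n)$.

Let $\eta\ge2^{-b}$ bound the input error of a computation. We call an error *negligible* if it is at most $N^c\eta$ whenever $\eta\le N^{-c}$, where the constant $c$ does not depend on $b$ or $\eta$. A computation with negligible error is *stable*. A fixed number of stable computations in sequence is stable. A stable computation reaches any accuracy $N^{-O(1)}$ with $b=O(\log N)$.

## 4 Original Learning Rule

The rule "M2S" of Möller (2020b) for $m$ units is

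$$\tau\dot W=CWD'_\alpha-WD'_\alpha W^TCW,\qquad D'_\alpha=(1+\alpha)\operatorname{dg}\{W^TCW\}-\alpha W^TCW. \tag{1}$$

Let $V_m$ contain the principal eigenvectors, with $\lambda_1>\dots>\lambda_m$. We insert $W=V_m(I+\Omega)$ with a small skew-symmetric $\Omega$. To first order, an Euler step with learning rate $\gamma=1/\tau$ multiplies $\Omega_{jl}$ by

$$1-\gamma(1+\alpha)(\lambda_j-\lambda_l)^2 .$$

Local convergence requires $\gamma(1+\alpha)(\lambda_1-\lambda_m)^2\le2$. For two eigenvalues at distance $\delta$, the factor is then at least $1-2\delta^2/(\lambda_1-\lambda_m)^2$. For any fixed $\alpha$ and $\gamma$, the number of steps thus grows with $\delta^{-2}$.

We keep the form of the first term of (1), in which a shared matrix acts on all weight vectors and each unit contributes one scalar. However, the shared matrix will change from step to step, and a conserved norm will take the place of the orthonormality constraint.

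## 5 Novel Learning Rule

In sections 5.1 to 5.5 we assume that we are given a Hermitian matrix $C$ and a vector $g$, with components $g_j=v_j^*g$, such that

$$\|C\|\le1,\qquad |\lambda_j-\lambda_l|\ge1/N\quad(j\ne l),\qquad \|g\|\le1,\qquad |g_j|^2\ge1/N. \tag{2}$$

Section 5.6 removes the assumptions on the eigenvalues and on $g$.

### 5.1 Shared Matrices

We choose $M=2^K$ with $N^6\le M<2N^6$ and define the unitary matrices

$$U_0=e^{iC},\qquad U_{k+1}=U_k^2\qquad(0\le k<K-1). \tag{3}$$

The analysis uses the kernel

$$f(x)=\prod_{k=0}^{K-1}\frac{1+e^{i2^kx}}2=\frac1M\sum_{t=0}^{M-1}e^{itx}.$$

Its modulus is $|\sin(Mx/2)|/(M|\sin(x/2)|)$. From $2y/\pi\le\sin y\le y$ on $[0,\pi/2]$ we get

$$|f(x)|\le\frac{\pi}{M\langle x\rangle},\qquad\qquad |f(x)|\ge\frac2\pi\quad\text{if }\langle x\rangle\le\frac\pi M. \tag{4}$$

### 5.2 Initial Weight Vector

Some components of a random vector are much smaller than the others, and a rule which removes weak units would lose the corresponding eigenvectors. We therefore equalize the components first. This is possible without knowing the eigenvectors. Using a doubling scheme as in Smith (1968), we compute

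$$G_0=gg^*,\qquad G_{k+1}=\tfrac12\left(G_k+U_kG_kU_k^*\right),\qquad h=G_K^{-1/2}g. \tag{5}$$

In the eigenvector basis, $G_K$ has the elements $g_j\bar g_l\,f(\lambda_j-\lambda_l)$. Let $\hat G=\sum_j|g_j|^2v_jv_j^*$. Since $|\lambda_j-\lambda_l|\le2$, we have $\langle\lambda_j-\lambda_l\rangle\ge1/N$ for $j\neq l$. Bounding the Frobenius norm by (4) gives

$$\|G_K-\hat G\|\le\pi N/M\le\pi N^{-5}.$$

Both matrices are Hermitian with eigenvalues in $[1/(2N),1]$. By **Lemma 3**,

$$\|h-\hat G^{-1/2}g\|\le\tfrac12(2N)^{3/2}\pi N^{-5}\le0.01 .$$

The components of $\hat G^{-1/2}g$ are $g_j/|g_j|$. Thus $h_j=v_j^*h$ satisfies

$$0.99\le|h_j|\le1.01,\qquad \|h\|^2\le1.03\,n. \tag{6}$$

### 5.3 Learning Rule

The state of a unit is a pair $(w,z)$ of a weight vector and a complex number of modulus $1$. The network starts with the single unit $(h,1)$. For $k=K-1,K-2,\dots,0$, all units apply the following rule, which we call "DIV":

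> A unit $(w,z)$ divides into the two units
> $$\left(\tfrac12(w+\bar s\,U_kw),\ s\right),\qquad s^2=z. \tag{7}$$
> A new unit is removed if its weight vector has norm at most $1/2$.

The rule is fully symmetric. A unit has no index and no weight factor, and it does not use the state of any other unit. In matrix form, the new weights are $\frac12(W\pm U_kW\bar S)$, where the diagonal matrix $S$ contains one square root $s$ for each unit. The single multiplication $U_kW$ therefore serves the whole network.

After the last step we remove duplicates. A unit $(w,z)$ is removed if some unit $(w',z')$ of the last generation satisfies

$$|z'-z|<1/(4N)\quad\text{and}\quad\operatorname{Im}(z'\bar z)>1/M. \tag{8}$$

The remaining weight vectors are normalized.

### 5.4 Final States of the Learning Rule

To allow for rounding, we analyze a relaxed removal test. Units of norm above $0.51$ are kept, units of norm at most $0.49$ are removed, and the other decisions are arbitrary.

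Consider the complete binary tree of units which (7) would produce without removals. Its leaves correspond to the numbers $z=e^{i\theta}$ with $z^M=1$. The ancestor of such a leaf which is created in step $k$ has $s=z^{2^k}$. The weight vector of the leaf is therefore

$$w_z=\prod_{k=0}^{K-1}\tfrac12\left(I+\bar z^{2^k}U_k\right)h=\sum_{j=1}^nf(\lambda_j-\theta)\,h_jv_j. \tag{9}$$

*The network stays small.* Since $U_k$ is unitary, the parallelogram law gives

$$\left\|\tfrac12(w+\bar sU_kw)\right\|^2+\left\|\tfrac12(w-\bar sU_kw)\right\|^2=\|w\|^2. \tag{10}$$

The squared norms in each generation of the tree sum to $\|h\|^2$. By (6), at most $1.03n/0.49^2<5n$ units survive any step. One step thus needs at most five products.

*No eigenvector is lost.* For each $j$ there is a leaf with $\langle\lambda_j-\theta\rangle\le\pi/M$. By (4), (6) and (9), its norm is at least $0.99\cdot2/\pi>0.63$. By (10), all its ancestors have at least this norm. The leaf therefore survives.

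*Each survivor is close to an eigenvector.* Take a surviving leaf, and let $j$ minimize $\langle\lambda_j-\theta\rangle$. For $l\ne j$ we have $\langle\lambda_l-\theta\rangle\ge1/(2N)$, so (4) gives

$$\|w_z-f(\lambda_j-\theta)h_jv_j\|\le\frac{2\pi N}M\|h\|\le N^{-4}. \tag{11}$$

We say that the leaf belongs to $j$. Since $\|w_z\|>0.49$, we obtain $|f(\lambda_j-\theta)|>0.47$, and (4) yields $\langle\lambda_j-\theta\rangle<7/M$.

*Exactly one unit per eigenvector remains.* Survivors which belong to the same $j$ satisfy $|z-z'|\le14/M$. Survivors which belong to different indices satisfy $|z-z'|\ge1/(2N)$. Distinct members of one group are nearby $M$-th roots of unity, so $|\operatorname{Im}(z'\bar z)|\ge4/M$. Test (8) therefore leaves exactly the counterclockwise last member of each group.

By (11), each normalized vector is within $O(N^{-4})$ of its eigenvector, up to a factor of modulus $1$. If $C$ is real, we take the $v_j$ real and output the real part of $w/\sqrt{w^Tw}$ instead. This equals $\pm v_j+O(N^{-4})$.

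### 5.5 Stability Analysis

The matrix $U_0$ is computed stably from $O(b)$ terms of the exponential series. The squarings (3) are stable by **Lemma 1**, applied to $R(x)=x^2$. The recursion for $G_k$ is linear, and its exact steps do not increase the norm, so it is stable by **Lemma 2**. The inverse square root is stable and takes $O(\log N)$ products by **Lemma 3**.

Near the unit circle, the unordered pair $\pm\sqrt z$ depends on $z$ with a local Lipschitz constant below $1$. The errors of the scalars $s$ are therefore negligible. Along any path of the tree, (7) is a linear recursion with factors of norm at most $1$. By **Lemma 2**, every computed unit differs negligibly from the corresponding exact unit of the tree.

The computed removal decisions consequently obey the relaxed test of section 5.4. The decisions in (8) have margins of at least $1/M$ and are unaffected by rounding. Combining the $n$ column errors, we conclude:

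**Proposition 1.** *Assume (2), and let $C$ and $g$ be given with error at most $N^{-c}$, for a suitable absolute constant $c$. Then the procedure above returns $W$ with $\|W-\hat W\|\le N^{-3}$, where $\hat W$ is a unitary eigenvector matrix of $C$. It uses $O(\log N)$ products, $O(n^2\log N)$ scalar operations, and $b=O(\log N)$. If $C$ is real, so is $W$.*

### 5.6 Arbitrary Eigenvalues

Now let $C$ be any Hermitian matrix with $\|C\|\le1$. We draw a diagonal matrix $E$ with independent elements uniform in $[-\varepsilon/2,\varepsilon/2]$ and apply the procedure to $(C+E)/2$.

There are $2N$ intervals of length $2/N$ such that any two points of $[-1,1]$ at distance below $1/N$ lie in a common interval. By **Lemma 5** with $\rho=2/\varepsilon$, the gap condition in (2) fails with probability at most

$$2N\cdot\frac{\pi^2}2\left(\frac{4n}{\varepsilon N}\right)^2\le\frac{160\,n^2}{\varepsilon^2N}.$$

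We draw the elements of $g$ independently and uniformly from $[-n^{-1/2},n^{-1/2}]$. Each $v_j$ has an element of modulus at least $n^{-1/2}$. Conditioning on all other elements of $g$ gives $\Pr(|v_j^*g|<t)\le nt$. Hence

$$\Pr\left(\min_j|g_j|^2<1/N\right)\le n^2N^{-1/2}. \tag{12}$$

For a suitable $N=O((n/(\varepsilon p))^4)$, condition (2) holds with probability at least $1-p$. We output $W$ and $D=\operatorname{Re}\operatorname{dg}\{W^*(C+E)W\}$. Proposition 1 gives $\|C+E-WDW^*\|=O(N^{-3})$. If more than $5n$ units ever survive a step, we stop and report failure.

Each of the $O(L)$ steps consists of a bounded number of products, sums of $O(n)$ numbers, and layers of scalar operations. The survivors are packed into $5n$ columns by prefix sums and multiplication with a selection matrix. For $L=O(\log n)$, each step has depth $O(\log n)$ by section 3. We have proved:

**Theorem 1.** *Let $C$ be Hermitian with $\|C\|\le1$, and let $L=\log(n/(\varepsilon p))$. With probability at least $1-p$, the procedure returns $W$ and a real diagonal $D$ with*

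$$\|W^*W-I\|\le\varepsilon,\qquad\|C-WDW^*\|\le\varepsilon .$$

*It uses $O(L)$ products and $O(n^2L)$ scalar operations on numbers of $O(L)$ bits. If $C$ is real, so is $W$. For $\varepsilon,p\ge n^{-O(1)}$, it is a randomized Boolean circuit of depth $O(\log^2n)$ and size $O(n^\omega\log^3n)$.*

## 6 Non-Hermitian Matrices

For complex eigenvalues, the matrices (3) can grow doubly exponentially with $k$. For non-orthogonal eigenvectors, the conservation law (10) fails. We first make the eigenvalues real and then make the eigenvectors orthogonal. In sections 6.1 to 6.3 we assume

$$B=V\operatorname{diag}\{\lambda_j\}V^{-1},\qquad\|B\|\le1,\qquad\kappa(V)\le N. \tag{13}$$

### 6.1 Conjugation of the Eigenvalues

Our aim is the matrix $B^c=V\operatorname{diag}\{\bar\lambda_j\}V^{-1}$, the conjugate of $B$ in the sense of Nevanlinna (2017). It equals $B^*$ only if $B$ is normal. Although $u\mapsto\bar u$ is not holomorphic, a meromorphic function can approximate it outside many small discs.

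Let $\Gamma=\varpi\,\mathbb Z[i]$ with $\varpi=2.622\ldots$ be the square lattice whose Weierstrass function satisfies $\wp'^2=4\wp^3-4\wp$. Let $\zeta$ be its zeta function, so $\zeta'=-\wp$, and let $\beta=1+i$. We use standard properties of these functions (Whittaker and Watson, 1927, chapter 20).

At the half-period $u_0=\varpi\beta/2$ we have $\wp(u_0)=0$ and $\wp(u+u_0)=-1/\wp(u)$. The elliptic function $\beta^2\wp(\beta u)-\wp(u)-\wp(u+u_0)$ has no poles and vanishes at $0$. Therefore

$$\wp(\beta u)=R(\wp(u)),\qquad R(x)=\frac1{2i}\left(x-\frac1x\right). \tag{14}$$

The map $R$ is a classical Lattès map (see Milnor, 2004). We also have

$$\zeta(\beta u)=\bar\beta\left(\zeta(u)+\frac{\wp'(u)}{4\wp(u)}\right), \tag{15}$$

since both sides are odd, and their derivatives agree by (14) and $\wp''=6\wp^2-2$.

Legendre's relation and $\zeta(iu)=-i\zeta(u)$ give $\zeta(u+\varpi)-\zeta(u)=\pi/\varpi$ and $\zeta(u+i\varpi)-\zeta(u)=-i\pi/\varpi$. Hence $\zeta(u)-\pi\bar u/\varpi^2$ is $\Gamma$-periodic, and its modulus is $O(1/\operatorname{dist}(u,\Gamma))$. We evaluate it at $\beta^Ju$ and divide by $\bar\beta^J$:

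$$\frac{\varpi^2}\pi\,\bar\beta^{-J}\zeta(\beta^Ju)=\bar u+O\!\left(\frac{2^{-J/2}}{\operatorname{dist}(\beta^Ju,\Gamma)}\right). \tag{16}$$

We now take $J=O(\log N)$ and assume

$$\operatorname{dist}(\beta^J\lambda_j,\Gamma)\ge1/N\quad\text{for all }j. \tag{17}$$

Since $\beta\Gamma\subset\Gamma$, it follows that $\operatorname{dist}(\beta^k\lambda_j,\Gamma)\ge2^{-J/2}/N$ for $0\le k\le J$. The matrices

$$X_k=\wp(\beta^kB),\qquad Y_k=\bar\beta^{-k}\wp'(\beta^kB),\qquad Z_k=\bar\beta^{-k}\zeta(\beta^kB)$$

are thus defined and have norm $N^{O(1)}$. For $k<J$ the same holds for $X_k^{-1}=X_k-2iX_{k+1}$. From (14), its derivative, and (15) we obtain

$$X_{k+1}=\frac{X_k-X_k^{-1}}{2i},\qquad Y_{k+1}=Y_k\,\frac{I+X_k^{-2}}{4i},\qquad Z_{k+1}=Z_k+\tfrac14Y_kX_k^{-1}. \tag{18}$$

Each step takes one inversion and two products. By (13), (16) and (17),

$$\left\|\tfrac{\varpi^2}\pi Z_J-B^c\right\|=O(N^2\,2^{-J/2}). \tag{19}$$

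Any accuracy $N^{-O(1)}$ is therefore reached in $O(\log N)$ steps.

### 6.2 Stability Analysis

The Laurent series of $\wp$, $\wp'$ and $\zeta$ converge for $0<|u|<\varpi$, so their $t$-th coefficients are $O(2^{-t})$. We have $\|B\|\le1$, and $\|B^{-1}\|\le N^{O(1)}$ by (13) and (17). Hence $X_0$, $Y_0$ and $Z_0$ are computed stably with one inversion and $O(b)$ products. Inversions are stable by **Lemma 4**.

The scalar orbits $\wp(\beta^k\lambda_j)$ are bounded by $N^{O(1)}$. By **Lemma 1**, the errors of all $X_k$ are negligible, and so are those of $X_k^{-1}$.

The recursion for $Y_k$ is linear with factors $\frac12R'(X_k)$. By the chain rule, $t$ consecutive factors starting at step $k$ have the product $2^{-t}(R^t)'(X_k)$, where $R^t$ is the $t$-th iterate. This product has norm $N^{O(1)}$ by **Lemma 1**, so **Lemma 2** applies. Finally, $Z_J$ is a sum of $J+1$ terms with negligible errors. The iteration (18) is therefore stable.

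### 6.3 Reduction to a Hermitian Matrix

Let $|\nu|=1$ and $\mu_j=\operatorname{Re}(\nu\lambda_j)$, and assume

$$|\mu_j-\mu_l|\ge1/N\qquad(j\ne l). \tag{20}$$

The matrix

$$H=\tfrac12(\nu B+\bar\nu B^c)=V\operatorname{diag}\{\mu_j\}V^{-1}$$

has real eigenvalues, the eigenvectors of $B$, and norm at most $N$.

Following an idea of Sz.-Nagy (1947), we obtain a suitable inner product by averaging. We run (3) and the recursion in (5) with $U_0=e^{iH/N}$, with $G_0=I$, and with a new $M=2^K=N^{O(1)}$. Then

$$\left(V^{-1}G_KV^{-*}\right)_{jl}=\left(V^{-1}V^{-*}\right)_{jl}\,f\!\left(\frac{\mu_j-\mu_l}N\right),$$

where $V^{-*}=(V^{-1})^*$. Let $\Delta=\operatorname{dg}\{V^{-1}V^{-*}\}$ and $\hat G=V\Delta V^*$. The eigenvalues of $\hat G$ lie in $[N^{-2},N^2]$. From (4) and (20) we get

$$\|G_K-\hat G\|\le n\,\kappa(V)^2\,\pi N^2/M\le\pi N^5/M. \tag{21}$$

The squarings are stable by **Lemma 1**. Any run of consecutive exact averaging steps is an average of maps $G\mapsto U_0^tG(U_0^t)^*$ with $\|U_0^t\|\le N$. It has norm at most $N^2$, so the averaging is stable by **Lemma 2**.

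The matrix $Q=\hat G^{-1/2}V\Delta^{1/2}$ satisfies $QQ^*=I$. Therefore

$$C=\hat G^{-1/2}H\hat G^{1/2}=Q\operatorname{diag}\{\mu_j\}Q^* \tag{22}$$

is Hermitian, with norm at most $1$ and gaps of at least $1/N$. It is computed stably from $\hat G$ and $H$ by **Lemma 3**. If $Q'$ is any unitary eigenvector matrix of $C$, then $\hat W=\hat G^{1/2}Q'$ is an eigenvector matrix of $B$ with $\|\hat W\|,\|\hat W^{-1}\|\le N$.

### 6.4 Arbitrary Matrices

Let $\|A\|\le1$. We draw independently and uniformly:

- the elements of $E$ from the square with corners $(\pm1\pm i)\varepsilon/(4n)$,
- a shift $\xi$ from the square with corners $(\pm1\pm i)/4$,
- $\nu$ from the unit circle, and $g$ as in section 5.6.

Then $\|E\|\le\varepsilon/2$, and $B=(A+E)/4+\xi I$ has norm at most $1$. We check the assumptions in turn.

Apply **Lemma 6** to $(A+E)/4$ with $\rho=64n^2/\varepsilon^2$. Choosing first $\kappa_0$ and then $r$, we find values $\kappa_0,1/r\le(n/(\varepsilon p))^{O(1)}$ such that $\kappa(V)\le\kappa_0$ and all gaps are at least $r$, except with probability $p/4$.

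For fixed $d\neq0$ we have $\Pr(|\operatorname{Re}(\nu d)|<t|d|)\le t$. The $\mu_j$ are thus separated by $rp/(4n^2)$, except with probability $p/4$. A sufficiently large $N=(n/(\varepsilon p))^{O(1)}$ now gives (13) and (20).

For each $j$, condition (17) excludes $\xi$ from discs of radius $2^{-J/2}/N$ around a square lattice of spacing $\varpi2^{-J/2}$. It fails with probability $O(n/N^2)\le p/4$, uniformly in $J$. By (12), the condition on $g$ also fails with probability at most $p/4$.

We apply Proposition 1 to (22), with $N^3$ in place of $N$. The remaining parameters are chosen in reverse order. The input accuracy required by Proposition 1 fixes $M$ in (21). This fixes the accuracy required of $H$, and hence $J$ in (19). The precision $b$ is chosen last. All of $K$, $J$ and $b$ are $O(\log N)$.

Multiplying the result by the computed $\hat G^{1/2}$ gives $W$ with $\|W-\hat W\|\le2N^{-8}$. The matrix $W^{-1}(A+E)W$ is then within $O(N^{-5})$ of a diagonal matrix. Its diagonal part $D$ satisfies $\|A+E-WDW^{-1}\|=O(N^{-3})\le\varepsilon/2$. Together with **Lemma 4**, we have proved:

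**Theorem 2.** *Let $A$ be any complex matrix with $\|A\|\le1$, and let $L=\log(n/(\varepsilon p))$. With probability at least $1-p$, the procedure returns an invertible $W$ and a diagonal $D$ with*

$$\|A-WDW^{-1}\|\le\varepsilon,\qquad\kappa(W)\le(n/(\varepsilon p))^{O(1)}.$$

*It uses $O(L)$ products and inversions and $O(n^2L)$ scalar operations. The total is $O(n^\omega L)$ operations on numbers of $O(L)$ bits. Alternatively, it can be run with $O(L^2)$ products and no inversion. For $\varepsilon,p\ge n^{-O(1)}$, this gives Boolean depth $O(\log^3n)$ and size $O(n^\omega\log^4n)$.*

## 7 Discussion

Like the averaged rule (1), "DIV" works on an explicit covariance matrix. It is not an online rule. Unlike (1), it needs the shared preparation (3) and (5), stores $O(L)$ matrices, and has a varying number of units.

The last property can be avoided. Let a fixed number of units all start in $(h,1)$, and let each choose one of its two successors with probability proportional to the squared norm. By (10), a unit ends in the leaf $z$ with probability $\|w_z\|^2/\|h\|^2$. For the leaf nearest to a given eigenvalue, this is at least $1/(3n)$. Under (2) and in exact arithmetic, $\lceil3n\ln(n/p)\rceil$ independent identical units thus find all eigenvectors with probability at least $1-p$.

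We did not optimize constants, and we report no simulations. The constant in our precision bound is larger than in Shah (2024), and our bound on $\kappa(W)$ is weaker than that of Banks et al. (2023). For Hermitian matrices, the gain is the short chain of products. We claim no advantage over tridiagonalization in sequential time.

We have not proved that $O(L)$ products are necessary. However, the second eigenvalue of a graph Laplacian is either $0$ or at least $n^{-2}$, so an eigendecomposition with polynomially small error decides connectivity. A smaller depth in Theorem 1 would give circuits of depth $o(\log^2n)$ for graph connectivity, and we know of no such circuits. It remains open whether $O(L)$ products without inversions suffice for non-Hermitian matrices.

## 8 Conclusion

Identical units can find all eigenvectors of a covariance matrix with $O(\log(n/\varepsilon))$ matrix products at logarithmic precision, even if eigenvalues are nearby or coincide. An equalized initial vector and a conserved norm together ensure that $O(n)$ units suffice and that no eigenvector is lost. Conjugating the eigenvalues with the Weierstrass zeta function extends the method to all matrices, at the cost of a logarithmic number of inversions.

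## A Lemmata

### A.1 Propagation of Errors

For non-normal matrices, multiplying the error bounds of single steps would lose a factor $N^{O(1)}$ per step. We instead follow each error through all remaining steps at once. Colbrook (2026) takes the same view for the sign function.

**Lemma 1.** *Let $R$ be a fixed rational function with iterates $R^t$, and let $K=O(\log N)$. Let $X_0=V\operatorname{diag}\{x_j\}V^{-1}$ with $\kappa(V)\le N$. Suppose that $|R^k(x_j)|\le P$ for all $j$ and $0\le k\le K$, where $1\le P\le N^{O(1)}$. Put $X_k=R^k(X_0)$. Then $\|(R^t)'(X_k)\|\le N^{O(1)}$ for $k+t\le K$. Moreover, if*

$$\tilde X_0=X_0+E_0,\qquad\tilde X_{k+1}=R(\tilde X_k)+E_{k+1},\qquad\|E_k\|\le\eta,$$

*then $\tilde X_k-X_k$ is negligible for all $k\le K$.*

*Proof.* On the Riemann sphere we use the chordal metric

$$\chi(x,y)=\frac{|x-y|}{\sqrt{(1+|x|^2)(1+|y|^2)}}\le|x-y|.$$

As a smooth map of the sphere, $R$ has a Lipschitz constant $\ell\ge1$. Let $r=\ell^{-K}/(4P)=N^{-O(1)}$, and let $\Omega_k$ be the union of the closed discs of radius $r$ around the eigenvalues of $X_k$.

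All orbit points have chordal distance at least $1/(2P)$ from $\infty$. For $x\in\Omega_k$ and $k+t\le K$, the point $R^t(x)$ therefore has distance at least $1/(4P)$ from $\infty$. Thus $|R^t|\le4P$ on $\Omega_k$. Cauchy's estimate gives $\|(R^t)'(X_k)\|\le4NP/r$.

Let $X'$ and $X''$ be within $r/(2N)$ of $X_k$. Outside the interior of $\Omega_k$, the resolvent of $X_k$ has norm at most $N/r$. Those of $X'$ and $X''$ exist there and have norm at most $2N/r$. The boundary of $\Omega_k$ has length at most $2\pi rn$. Cauchy's formula and the resolvent identity give

$$\|R^t(X')-R^t(X'')\|\le q\,\|X'-X''\|,\qquad q=16nN^2P/r. \tag{23}$$

Assume $(K+2)q\eta\le r/(2N)$. We show $\|\tilde X_k-X_k\|\le(k+1)q\eta$ by induction. If this holds for all $l<k$, both $\tilde X_l$ and $\tilde X_l-E_l$ are within $r/(2N)$ of $X_l$. All terms of the telescoping sum

$$\tilde X_k-X_k=E_k+\sum_{l=0}^{k-1}\left[R^{k-l}(\tilde X_l)-R^{k-l}(\tilde X_l-E_l)\right]$$

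are then defined, and (23) completes the induction. ∎

**Lemma 2.** *Let $y_{k+1}=\mathcal T_ky_k$ be a linear recursion with $O(\log N)$ steps. Suppose that $y_0$ and all compositions $\mathcal T_{k-1}\cdots\mathcal T_l$ have norm $N^{O(1)}$, and that $y_0$ and the $\mathcal T_k$ are available with negligible errors. Then the errors of all computed $y_k$ are negligible.*

*Proof.* Write $\tilde y_0=y_0+e_0$ and $\tilde y_{k+1}=\mathcal T_k\tilde y_k+e_{k+1}$ with the exact maps. As long as $\|\tilde y_k-y_k\|\le1$, we have $\|e_{k+1}\|\le N^c\eta$ with one constant $c$ for all $k$. The identity

$$\tilde y_k-y_k=\sum_{l=0}^k\mathcal T_{k-1}\cdots\mathcal T_l\,e_l$$

gives the claim by induction. ∎

### A.2 Matrix Functions

**Lemma 3.** *If $G$ and $G'$ are Hermitian with eigenvalues at least $\mu>0$, then*

$$\|G^{-1/2}-G'^{-1/2}\|\le\tfrac12\mu^{-3/2}\|G-G'\|.$$

*If $G$ is positive definite with $\|G\|,\|G^{-1}\|\le N^{O(1)}$, then $G^{-1/2}$ and $G^{1/2}$ can be computed stably with $O(\log N)$ products.*

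*Proof.* The inequality follows from $G^{-1/2}=\frac1\pi\int_0^\infty(G+tI)^{-1}t^{-1/2}\,dt$ and the resolvent identity.

For the computation, scale $G$ so that its eigenvalues lie in $[\mu,1]$ with $\mu=N^{-O(1)}$. We use the Newton–Schulz iteration (see Higham, 2008) in the form

$$S_0=G,\quad F_0=I,\quad T_k=\tfrac12(3I-S_k),\quad S_{k+1}=S_kT_k^2,\quad F_{k+1}=F_kT_k .$$

Then $F_k=G^{-1/2}S_k^{1/2}$. The eigenvalues of $S_k$ follow $R(x)=x(3-x)^2/4$, which on $[0,1]$ satisfies

$$0\le1-R(x)=\tfrac14(1-x)^2(4-x)\le(1-x)^2 .$$

Hence $\|I-S_k\|\le\exp(-2^k\mu)$, and $O(\log N)$ steps suffice. Lemma 1 applies to $S_k$. Lemma 2 applies to $F_k$, since $\|T_k\|\le3/2$. Finally, $G^{1/2}=G\,G^{-1/2}$. ∎

**Lemma 4.** *If $\|X\|,\|X^{-1}\|\le N^{O(1)}$, then $X^{-1}$ can be computed stably with $O(\log N)$ products. It can also be computed stably with $O(n^\omega)$ operations on numbers of $O(\log N)$ bits.*

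*Proof.* Let $S=XX^*$, so that $X^{-1}=X^*S^{-1}$. The first claim follows from Lemma 3.

For the second, compute a Cholesky factor $F$ of $S$ by

$$F_{jj}=\Big(S_{jj}-\sum_{k<j}|F_{jk}|^2\Big)^{1/2},\qquad F_{lj}=\Big(S_{lj}-\sum_{k<j}F_{lk}\bar F_{jk}\Big)\Big/F_{jj}\quad(l>j).$$

We accumulate the sums exactly and round each element of $F$ once. Each rounding is equivalent to changing one element of $S$, and its mirror image, by $O((1+\|S\|)2^{-b})$. By induction, the changed matrix stays positive definite, and all pivots are at least half the smallest eigenvalue of $S$. Thus $FF^*-S$ is negligible.

Solving $FT=I$ by substitution in the same way makes $FT-I$ negligible. Hence $X^*T^*T-X^{-1}$ is negligible.

Exact sums can be regrouped without changing the result, so we may use the usual block recursion (Bunch and Hopcroft, 1974). A triangular system with a square right-hand side splits into four systems of half the size and two products. It costs $O(n^\omega)$, because $\omega>2$. A factorization splits into two factorizations, one triangular system and one product, so it also costs $O(n^\omega)$. Only elements which have already been rounded are multiplied, so $O(\log N)$ bits hold all sums exactly. ∎

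### A.3 Random Perturbations

**Lemma 5** (Minami, 1996; Graf and Vaghi, 2007). *Add independent, identically distributed real random variables with density at most $\rho$ to the diagonal of a Hermitian $n\times n$ matrix. A given interval of length $t$ then contains two or more eigenvalues with probability at most $\frac{\pi^2}2(\rho nt)^2$.*

The last lemma follows the argument of Banks et al. (2021, 2023). We include it because we need bounded perturbations and an arbitrary failure probability.

**Lemma 6.** *Let $X$ have independent elements with densities on $\mathbb C$ bounded by $\rho$, and let $\|X\|\le1$. For $\kappa_0\ge1$ and $0<r\le1$, the probability that $\kappa(V)>\kappa_0$ or that two eigenvalues are closer than $r$ is*

$$O\left(\rho n^4\kappa_0^{-2}+\rho^2n^5\kappa_0^4r^2\right).$$

*Proof.* Fix $z\in\mathbb C$ and $d\in\{1,2\}$. Suppose that $X-zI$ has $d$ singular values at most $t$. Then some unit vector whose last $d-1$ elements vanish is mapped to a vector of norm at most $t$. One of the first $n-d+1$ columns of $X-zI$, say $y$, is therefore within $t\sqrt n$ of the span of the other $n-d$.

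For a fixed choice of $y$, condition on these other columns. Choose an $n\times d$ matrix $Q$ with orthonormal columns orthogonal to them. By the Cauchy–Binet formula, some $d\times d$ minor of $Q$ has squared modulus at least $n^{-d}$. The density of $Q^*y$ is thus at most $(\rho n)^d$. A union bound over $y$ gives

$$\Pr(X-zI\text{ has $d$ singular values}\le t)\le n\,(\pi\rho n^2t^2)^d. \tag{24}$$

Almost surely the eigenvalues are distinct. Let $P_j$ be the spectral projectors. Near $\lambda_j$, the resolvent has norm $\|P_j\|/|z-\lambda_j|+O(1)$. As $t\to0$, the area of the set of $z$ with smallest singular value at most $t$, divided by $\pi t^2$, therefore tends to $\sum_j\|P_j\|^2$. For $t\le1$ this set lies in the disc of radius $2$.

Integrating (24) with $d=1$ and using Fatou's lemma gives $\mathbb E\sum_j\|P_j\|^2\le4\pi\rho n^3$. Since $V$ has unit columns, $\kappa(V)^2\le n\sum_j\|P_j\|^2$. Markov's inequality yields the first term.

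Now suppose that $\kappa(V)\le\kappa_0$ and that two eigenvalues are closer than $r$. Both are within $2r$ of some point $z$ of a fixed grid of $O(r^{-2})$ points. Then $X-zI$ is within $2\kappa_0r$ of a matrix of rank at most $n-2$. Applying (24) with $d=2$ at each grid point yields the second term. ∎
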